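# Tight Sample Complexity of Stochastic Extra-gradient and Generalized Optimistic Gradient Methods for Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent ascent (GDA), optimistic GDA (OGDA) and extra-gradient (EG) are known to solve nonconvex-strongly-concave minimax problems with $O(\kappa^3\epsilon^{-4})$ samples. Mahdavinia, Deng, Li and Mahdavi left the tightness of this rate open. They obtained the same rate for generalized OGDA, in which the correction term has its own learning rate. We determine how far these results can be improved. For GDA, OGDA and EG, no choice of constant learning rates and batch sizes improves on $\kappa^3$. Generalized OGDA is strictly better: its sample complexity is $\Theta(\kappa^{11/4}\epsilon^{-4})$, attained when the primal correction rate is $\kappa^{3/4}$ times the primal learning rate. We also determine, up to constants, the whole trade-off between primal and dual samples for these methods. The lower bounds hold even for the best iterate.

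## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^m}\ \Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^n}f(x,y),$$
where $f$ is $\ell$-smooth, $\mu$-strongly concave in $y$, and possibly nonconvex in $x$. This is the nonconvex-strongly-concave (NC-SC) setting, with condition number $\kappa=\ell/\mu$. The goal is a point with $|\nabla\Phi(x)|\le\epsilon$, found from stochastic gradients of variance $\sigma^2$. If $\Delta$ bounds the initial error, the natural unit for counting samples is
$$Q=\ell\Delta\sigma^2/\epsilon^4 .$$

Mahdavinia et al. [1] proved that stochastic OGDA and EG match the $O(\kappa^3Q)$ guarantee of GDA [2]. Their work raises three questions.

First, their tightness results are deterministic, and they ask for stochastic counterparts. Second, their OGDA analysis uses only $O(\kappa^2Q)$ *primal* samples, so it is natural to ask how small this count can be. Third, they analyze generalized OGDA (OGDA+), in which the primal correction rate is $\alpha$ times the primal learning rate. They recover the OGDA rate for $\alpha\le\sqrt\kappa$, and their bound deteriorates for larger $\alpha$. Can a separate correction rate ever improve the worst case?

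| Method | Primal samples $/Q$ | Dual samples $/Q$ |
|---|---|---|
| GDA [2]; EG and OGDA+ with $\alpha\le\sqrt\kappa$ [1] | $O(\kappa^3)$ | $O(\kappa^3)$ |
| OGDA [1] | $O(\kappa^2)$ | $O(\kappa^3)$ |
| **GDA (Theorem 4.2)** | $O(\kappa)$ | $O(\kappa^3)$ |
| **OGDA+, $\kappa^{1/2}\le\alpha\le\kappa^{3/4}$ (Theorem 4.1)** | $O(\sqrt\kappa\,\alpha^2)$ | $O(\kappa^{7/2}/\alpha)$ |
| **GDA, OGDA, EG, any rates (Theorem 5.1)** | $\Omega(\kappa)$ | $\Omega(\kappa^3)$ |
| **OGDA+, any rates (Theorem 5.1)** | $\Omega(\kappa)$ | $\Omega(\kappa^{11/4})$ |

*Table 1: Earlier bounds and those proved here (bold).*

**Contributions.**

- We prove a stepsize-independent $\Omega(\kappa^3Q)$ lower bound for stochastic GDA, OGDA and EG. It also covers OGDA+ with $\alpha\le\sqrt\kappa$. The best earlier lower bound in this setting was $\Omega(\kappa Q)$ [3, 4].
- We show that OGDA+ starts to improve exactly at $\alpha\asymp\sqrt\kappa$. At $\alpha=\kappa^{3/4}$ it needs $O(\kappa^{11/4}Q)$ samples, and no choice of its four rates and two batch sizes does better.
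- We find the optimal trade-off between the primal and dual sample counts $N_x,N_y$. It consists of the point $(\kappa Q,\kappa^3Q)$, attained by plain GDA, and the arc $N_xN_y^2\asymp\kappa^{15/2}Q^3$ with $\kappa^{11/4}Q\lesssim N_y\lesssim\kappa^3Q$.

## 2 Related Work

**Extra-gradient and OGDA methods.** OGDA+ was introduced for bilinear games by Mokhtari et al. [5], who also interpreted the correction as an approximate proximal step. We use that interpretation and the auxiliary sequence of Hsieh et al. [6]. Extrapolating more than one updates is known to help stochastic EG on variational inequalities [7]. Noise amplification on quadratics has been studied for minimization [8] and for games [9]. The squared gradient norm, one of our potentials, is standard in last-iterate analyses of monotone problems [10].

**Nonconvex-strongly-concave problems.** Methods with an explicit proximal center [11, 12] achieve better rates than those studied here. In particular, SAPD+ [13] and SPDE [14] need $O(\kappa\epsilon^{-4})$ samples for stationarity of the Moreau envelope. Zhang, Wu and Yang [3] and Zhou [4] proved an $\Omega(\kappa Q)$ lower bound for zero-respecting algorithms, improving on [15]. We do not claim that OGDA+ is optimal among all algorithms.

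**Lower bounds for specific methods.** Li et al. [16] showed that GDA needs a stepsize ratio of order $\kappa$ for local convergence. The work closest to ours is by Ha [17], who proved a tight $\kappa^4\epsilon^{-4}$ bound for stochastic GDA under the weaker Polyak–Łojasiewicz condition. That bound cannot hold under strong concavity, and it does not treat corrections or separate batch sizes. Our lower bound shares its division into unstable steps, slow descent on a ramp, and transfer of dual noise to the primal variable. The quadratic in Lemma B.2 also resembles a building block of [17].

## 3 Problem Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $y^*(x)=\arg\max_yf(x,y)$ and $\Phi^*=\inf\Phi$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

**Definition 3.1 (Instance).** An instance consists of a function $f$, a starting point $(x_0,y_0)$ and an oracle, in any finite dimensions, such that:

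- $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave;
- $\Phi(x_0)-\Phi^*\le\Delta$ and $\mu|y_0-y^*(x_0)|^2\le\Delta$;
- each oracle call uses a fresh sample and returns an unbiased estimate of $\nabla_xf$ or $\nabla_yf$ with variance at most $\sigma^2$.

Thus $\Delta$ plays the role of $\Delta_\Phi+\mu D_0$ in [1].

**Lemma 3.2** ([2, Lemma 4.3], [1, Lemma A.1]). *The map $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa\ell$-Lipschitz.*

Throughout, we work in the noise-dominated regime
$$\kappa\ge\kappa_0,\qquad \epsilon^2\le c_0\,\ell\Delta/\log\kappa,\qquad \sigma^2\ge\kappa\epsilon^2,$$
where $\kappa_0$ is a large and $c_0$ a small universal constant.

### 3.1 Generalized OGDA and EG

Let $G_t$ and $H_t$ be minibatch estimates of $\nabla_xf(x_t,y_t)$ and $\nabla_yf(x_t,y_t)$, with batch sizes $M_x$ and $M_y$. As in [1], set $(x_{-1},y_{-1})=(x_0,y_0)$. For learning rates $\eta,\tau>0$ and correction rates $\lambda,\theta\ge0$, the update is
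$$\begin{aligned}x_{t+1}&=x_t-\eta G_t-\lambda(G_t-G_{t-1}),\\ y_{t+1}&=y_t+\tau H_t+\theta(H_t-H_{t-1}).\end{aligned}\tag{OGDA+}$$
Put $\alpha=\lambda/\eta$. GDA is the case $\lambda=\theta=0$, and OGDA is the case $(\lambda,\theta)=(\eta,\tau)$. The extra-gradient update is
$$\begin{aligned}x_{t+1/2}&=x_t-\eta G_t,& y_{t+1/2}&=y_t+\tau H_t,\\ x_{t+1}&=x_t-\eta G_{t+1/2},& y_{t+1}&=y_t+\tau H_{t+1/2}.\end{aligned}\tag{EG}$$
For EG we set $\lambda=\theta=\alpha=0$ by convention.

**Definition 3.3 (Successful configuration).** A configuration is a choice of one of these methods, its rates, the batch sizes and a horizon $T$. All may depend on $\ell,\mu,\Delta,\sigma,\epsilon$. It is *successful* if, on every instance,
$$\mathbb P\Big(\min_{0\le t\le T}|\nabla\Phi(x_t)|\le\epsilon\Big)\ge\tfrac12 .$$
Its sample counts are $N_x=TM_x$ and $N_y=TM_y$.

Suppose that a randomly chosen iterate satisfies $\mathbb E|\nabla\Phi(\bar x)|^2\lesssim\epsilon^2$. Then Markov's inequality gives a successful configuration after $\epsilon$ is divided by a constant.

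## 4 Main Results

### 4.1 Nonconvex-strongly-concave minimax problems

We begin with the guarantee for large correction ratios.

**Theorem 4.1 (OGDA+).** *Let $\kappa^{1/2}\le\alpha\le\kappa^{3/4}$. Run OGDA+ with*
$$\eta=\frac1{\kappa^{3/2}\ell},\qquad\lambda=\alpha\eta,\qquad\tau=\frac1{4\ell},\qquad\theta=0,$$
$$M_x=\Big\lceil\frac{\alpha^2\sigma^2}{\kappa\epsilon^2}\Big\rceil,\qquad M_y=\Big\lceil\frac{\kappa^2\sigma^2}{\alpha\epsilon^2}\Big\rceil,\qquad T=8\Big\lceil\frac{\kappa^{3/2}\ell\Delta}{\epsilon^2}\Big\rceil .$$
*If $\bar x$ is uniform on the iterates with $T/2\le t\le3T/4$, then $\mathbb E|\nabla\Phi(\bar x)|^2\lesssim\epsilon^2$. The sample counts are $N_x\asymp\sqrt\kappa\,\alpha^2Q$ and $N_y\asymp\kappa^{7/2}Q/\alpha$.*

At $\alpha=\kappa^{3/4}$, this keeps the primal count $\kappa^2Q$ of [1] and lowers the total to $\kappa^{11/4}Q$. If primal samples are the main cost, no correction is needed.

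**Theorem 4.2 (GDA).** *Run GDA with $\eta=c/(\kappa^2\ell)$ for a small constant $c$, and with*
$$\tau=\frac1{4\ell},\qquad M_x=\Big\lceil\frac{\sigma^2}{\kappa\epsilon^2}\Big\rceil,\qquad M_y=\Big\lceil\frac{\kappa\sigma^2}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{\kappa^2\ell\Delta}{\epsilon^2}\Big\rceil.$$
*If $\bar x$ is uniform on $x_0,\dots,x_{T-1}$, then $\mathbb E|\nabla\Phi(\bar x)|^2\lesssim\epsilon^2$. The sample counts are $N_x\asymp\kappa Q$ and $N_y\asymp\kappa^3Q$.*

Both theorems are proved in Appendix A.

### 4.2 Discussion

**Origin of the exponent.** This paragraph is heuristic and is not used in the proofs. Take $\ell=1$, $\tau\asymp1$ and $f=xy-\mu y^2/2$. The iterates form an oscillator with frequency $\sqrt\eta$ and damping $\mu+\lambda$. Dual noise of variance $s^2$ gives
$$\mathbb E|\nabla\Phi|^2\approx\kappa^2s^2\,\frac{\eta+\lambda^2}{\mu+\lambda}.$$
In OGDA, $\lambda=\eta\lesssim\mu$, so the correction adds no significant damping. The best choice is critical damping, $\lambda=\sqrt\eta$. With $\eta=\kappa^{-3/2}$, the dual batch size is then of order $\kappa^{5/4}$ and the horizon is of order $\kappa^{3/2}$.

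**Key technical challenges.** The difficulty is to recover this quadratic prediction for every smooth $f$, with no continuity of the Hessian. Usual analyses bound the tracking error $|y_t-y^*(x_t)|$ through the Lipschitz constant of $y^*$, which does not see the damping. We instead compare the iterates with a slowly varying reference trajectory. We then bound the tracking error by a regret inequality over an asymmetric time window, chosen so that the steady drift of $x_t$ cancels.

## 5 Stepsize-Independent Lower Bounds

We now show that the preceding bounds cannot be improved by tuning.

**Theorem 5.1.** *Every successful configuration of OGDA+ or EG satisfies the following.*

1. $N_x\gtrsim\kappa Q$ *and* $N_y\gtrsim\kappa^{11/4}Q$.
2. $N_y\gtrsim\min\{\kappa^3,\ \kappa^{7/2}/\alpha\}\,Q$. *In particular, $N_y\gtrsim\kappa^3Q$ for GDA, OGDA and EG.*
3. *Either $N_y\gtrsim\kappa^3Q$ or $N_xN_y^2\gtrsim\kappa^{15/2}Q^3$.*

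The proof is in Appendix B. It uses only additive Gaussian noise and needs only $\kappa\ge\kappa_0$ and $\epsilon^2\le c_0\ell\Delta$.

**Corollary 5.2.** *The least value of $N_x+N_y$ over successful configurations is $\Theta(\kappa^{11/4}Q)$. Up to universal constants, a budget $(N_x,N_y)$ admits a successful configuration if and only if it dominates one of the pairs*
$$(\kappa Q,\ \kappa^3Q)\qquad\text{or}\qquad(\sqrt\kappa\,\alpha^2Q,\ \kappa^{7/2}Q/\alpha),\quad\kappa^{1/2}\le\alpha\le\kappa^{3/4}.$$

*Proof.* Theorems 4.1 and 4.2 attain these pairs. Conversely, if $N_y\gtrsim\kappa^3Q$, part 1 shows that the budget dominates the first pair. Otherwise, part 1 lets us choose $\alpha$ in the stated range with $N_y\asymp\kappa^{7/2}Q/\alpha$. Part 3 then gives $N_x\gtrsim\sqrt\kappa\,\alpha^2Q$. ∎

## 6 Conclusion

The $\kappa^3$ guarantee for stochastic OGDA and EG is tight for all constant parameters. A separate correction rate lowers the exponent to $11/4$, and no further. Our results concern constant nonnegative rates, independent samples, and outputs chosen among the iterates. Schedules, sample reuse, iterate averaging and the nonconvex-concave setting are not covered.

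---

# Appendix

Dividing $f$ by $\ell$, we assume $\ell=1$ and $\mu=1/\kappa$. Write $z_t=(x_t,y_t)$, $f_t=f(z_t)$ and
$$g_t=\nabla_xf(z_t),\qquad h_t=\nabla_yf(z_t),\qquad \zeta_t=G_t-g_t,\qquad\xi_t=H_t-h_t.$$
Let $\mathcal F_t$ be generated by the samples with index less than $t$. Given $\mathcal F_t$, the errors $\zeta_t$ and $\xi_t$ are centered, with variances at most $a^2=\sigma^2/M_x$ and $s^2=\sigma^2/M_y$.

For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The tracking error is $e_t=y^*(x_t)-y_t$, and $|\nabla\Phi(x_t)-g_t|\le|e_t|$.

## A Proof of Convergence

### A.1 Proof of convergence of OGDA+

**Proof sketch.** Lemma A.2 gives recursions for a reference trajectory and for its distance to the iterates. Lemma A.3 deduces that the increments of $g_t$ and $y_t$ are small over long lags. Lemma A.4 converts this into a bound on $e_t$.

Set
$$\Lambda=\kappa\eta\epsilon^2,\qquad\nu^2=\lambda\Lambda .$$
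The parameters of Theorem 4.1 satisfy $\kappa^3\eta^2=1$, $T\eta\epsilon^2\asymp\Delta$, $s^2\le\nu^2$ and $\lambda a\le\mu\epsilon$. They also satisfy
$$\eta\ll\mu\le\lambda\ll\kappa\eta\ll1,\qquad\lambda^2\le\eta,\qquad\lambda^2a^2\le\eta a^2\le\eta\epsilon^2\le\nu^2, \tag{1}$$
where $u\ll v$ means $u/v\le\kappa^{-1/4}$. We use $\kappa\ge\kappa_0$ to absorb terms that are smaller in this sense.

#### A.1.1 Useful lemmas

**Lemma A.1.** *For any two points, let $\delta x,\delta y,\delta g,\delta h$ be the differences of $x,y,\nabla_xf,\nabla_yf$. Then*
$$\langle\delta g,\delta x\rangle-\langle\delta h,\delta y\rangle\ge-\tfrac32|\delta x|^2+\tfrac\mu2|\delta y|^2+\tfrac14|\delta h|^2 .$$

*Proof.* Call the points $(x,y)$ and $(x',y')$, with gradients $(g,h)$ and $(g',h')$. Smoothness and strong concavity give
$$f(x,y)-\langle g,\delta x\rangle-\tfrac12|\delta x|^2\le f(x',y)\le f(x',y')+\langle h',\delta y\rangle-\tfrac\mu2|\delta y|^2 .$$
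Smoothness and the standard inequality for smooth concave functions give
$$f(x',y')+\langle g',\delta x\rangle-\tfrac12|\delta x|^2\le f(x,y')\le f(x,y)-\langle h,\delta y\rangle-\tfrac12|h-\nabla_yf(x,y')|^2 .$$
Add these and use $|\delta h|^2\le2|h-\nabla_yf(x,y')|^2+2|\delta x|^2$. ∎

**The reference trajectory.** Let $w_t=x_t+\lambda G_{t-1}$, so that $w_{t+1}=w_t-\eta G_t$. Define points $(\hat x_t,\hat y_t)$, with gradients $(\hat g_t,\hat h_t)$, by
$$\hat w_t=\hat x_t+\lambda\hat g_t,\qquad\hat w_{t+1}=\hat w_t-\eta\hat g_t+6\eta(w_t-\hat w_t),\qquad\hat y_{t+1}=\hat y_t+\tau\hat h_t .$$
The first equation determines $\hat x_t$ from $(\hat w_t,\hat y_t)$ by contraction, because $\lambda<1$. We start at a minimizer $\hat x_0$ of $\Phi(x)+|x-x_0|^2/(2\kappa\eta)$, with $\hat y_0=y^*(\hat x_0)$. Note that $(\hat x_{t+1},\hat y_{t+1})$ is $\mathcal F_t$-measurable.

From now on, $\delta$ denotes the actual value minus the reference value, as in $\delta w_t=w_t-\hat w_t$. The symbol $\mathrm d$ denotes a forward difference, as in $\mathrm d\hat g_t=\hat g_{t+1}-\hat g_t$. Put $q_t=\|z_t-z_{t-1}\|^2$ and
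$$\begin{aligned}
W_t&=\tfrac1{2\eta}\|\delta w_t\|^2+\tfrac1{2\tau}\|\delta y_t\|^2+\tfrac12q_t,\\
L_t&=\|\delta w_t\|^2+\mu\|\delta y_t\|^2+\lambda\|\delta g_t\|^2+\|\delta h_t\|^2+q_t,\\
\mathcal E_t&=\tfrac\eta2\|\hat g_t\|^2+\tfrac\tau2\|\hat h_t\|^2,\\
F_t&=\mathbb Ef(\hat x_t,\hat y_t)-\Phi^*+\tfrac\lambda2\|\hat g_t\|^2 .
\end{aligned}$$

**Lemma A.2.** *For all $t\ge0$,*
$$W_{t+1}-W_t\le-cL_t+C(\mathcal E_t+\nu^2),\tag{2}$$
$$\mathcal E_{t+1}-\mathcal E_t\le-\tfrac\lambda2\|\mathrm d\hat g_t\|^2-\tfrac\mu{32}\|\hat h_t\|^2+C\eta^2\big(\|\hat g_t\|^2+\lambda^{-1}\|\delta w_t\|^2\big),\tag{3}$$
$$F_{t+1}-F_t\le-\tfrac\eta2\|\hat g_t\|^2+C\big(\eta\|\delta w_t\|^2+\lambda\|\mathrm d\hat g_t\|^2+\|\hat h_t\|^2\big).\tag{4}$$

*Proof.* We omit the index $t$ where possible.

*Proof of (2).* We have
$$\delta w_{t+1}=\delta w-\eta(6\delta w+\delta g+\zeta_t),\qquad \delta y_{t+1}=\delta y+\tau(\delta h+\xi_t).$$
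Hence $U_t=W_t-q_t/2$ satisfies
$$U_{t+1}-U_t\le-6\|\delta w\|^2-\mathbb E\langle\delta g,\delta w\rangle+\mathbb E\langle\delta h,\delta y\rangle+\tfrac\eta2\|6\delta w+\delta g\|^2+\tfrac18\|\delta h\|^2+\nu^2 .$$
Write $\delta w=\delta x+\lambda\delta g-\lambda r$, where $r=g_t-g_{t-1}-\zeta_{t-1}$. By Lemma A.1, the two inner-product terms sum to at most
$$\tfrac32\|\delta x\|^2-\tfrac\mu2\|\delta y\|^2-\tfrac14\|\delta h\|^2-\lambda\|\delta g\|^2+\lambda\mathbb E\langle\delta g,r\rangle .$$
Here $\|\delta x\|^2\le3\|\delta w\|^2+3\lambda^2\|\delta g\|^2+6\lambda^2(q_t+a^2)$.

Both $\hat g_t$ and $g_{t-1}$ are $\mathcal F_{t-1}$-measurable, so $\mathbb E\langle\delta g,\zeta_{t-1}\rangle=\mathbb E\langle g_t-g_{t-1},\zeta_{t-1}\rangle$. Therefore
$$\lambda\mathbb E\langle\delta g,r\rangle\le\tfrac\lambda4\|\delta g\|^2+\lambda q_t+\lambda a\sqrt{q_t}\le\tfrac\lambda4\|\delta g\|^2+(\lambda+\tfrac18)q_t+2\lambda^2a^2 .$$
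Using (1), we obtain
$$U_{t+1}-U_t\le-\|\delta w\|^2-\tfrac\mu2\|\delta y\|^2-\tfrac\lambda2\|\delta g\|^2-\tfrac18\|\delta h\|^2+\tfrac14q_t+C\nu^2 .$$
The update rule also gives
$$q_{t+1}\le\tfrac18\|\delta h\|^2+C\big(\eta^2\|\delta g\|^2+\lambda^2q_t+\mathcal E_t+\nu^2\big).$$
Adding $(q_{t+1}-q_t)/2$ to the previous bound proves (2).

*Proof of (3).* We have $\mathrm d\hat x=-\eta\hat g+6\eta\,\delta w-\lambda\,\mathrm d\hat g$ and $\mathrm d\hat y=\tau\hat h$. Apply Lemma A.1 to consecutive reference points. Use the identity $2\langle u,\mathrm du\rangle=\mathrm d|u|^2-|\mathrm du|^2$ for $u=\hat g$ and $u=\hat h$. Since $\tau/2\le1/4$, the terms in $\mathrm d\hat h$ can be dropped, leaving
$$\mathcal E_{t+1}-\mathcal E_t\le-(\lambda-\tfrac\eta2)\|\mathrm d\hat g\|^2+6\eta\|\mathrm d\hat g\|\|\delta w\|-\tfrac\mu{32}\|\hat h\|^2+\tfrac32\|\mathrm d\hat x\|^2 .$$
Now use Young's inequality and
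$$\|\mathrm d\hat x\|^2\lesssim\eta^2\|\hat g\|^2+\eta^2\|\delta w\|^2+\lambda^2\|\mathrm d\hat g\|^2.\tag{5}$$

*Proof of (4).* By smoothness, $f$ increases along one reference step by at most $\langle\hat g,\mathrm d\hat x\rangle+|\hat h|^2+\frac12|\mathrm d\hat x|^2$. Moreover,
$$\langle\hat g,\mathrm d\hat x\rangle=-\eta|\hat g|^2+6\eta\langle\hat g,\delta w\rangle-\tfrac\lambda2\mathrm d|\hat g|^2+\tfrac\lambda2|\mathrm d\hat g|^2 .$$
Young's inequality and (5) finish the proof. ∎

#### A.1.2 Key lemmas and proof of Theorem 4.1

Define two time scales and an average:
$$k=\lceil\eta^{-1/2}\rceil,\qquad K=\lceil(\kappa\lambda/\eta)^{1/2}\rceil,\qquad\operatorname{Av}[u_t]=\frac1T\sum_{t=3T/8}^{7T/8}u_t .$$
Then $k\le K\le\kappa$, $K+2\le T/8$, $k\lambda\lesssim1$ and $k^2\mu^2\epsilon^2\asymp\Lambda$.

**Lemma A.3.** *We have $\sum_{t=T/4}^{T-1}\|g_t\|^2\lesssim T\epsilon^2$. For $|j|\le K+1$,*
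$$\operatorname{Av}\|H_{t+j}\|^2\lesssim\nu^2,\qquad\operatorname{Av}\|g_{t+j}-g_t\|^2\lesssim\Lambda,\qquad\operatorname{Av}\|y_{t+j}-y_t\|^2\lesssim\kappa\nu^2 .$$
*For $|j|\le K$, we also have $\operatorname{Av}\|x_{t+j}-x_t\|^2\lesssim(j^2\eta^2+\mu^2)\epsilon^2$.*

*Proof.* **Initial values.** The choice of the reference start gives
$$|\delta x_0|^2\le2\kappa\eta\Delta,\qquad\hat g_0=\delta x_0/(\kappa\eta),\qquad\hat h_0=0 .$$
Hence $F_0+\kappa\mathcal E_0\lesssim\Delta$. Also
$$\tfrac\mu2|y^*(x_0)-\hat y_0|^2\le\Phi(x_0)-f(x_0,\hat y_0)\le\Phi(x_0)-\Phi(\hat x_0)-\langle\hat g_0,\delta x_0\rangle+\tfrac12|\delta x_0|^2\le\Delta .$$
So $|\delta y_0|^2\lesssim\kappa\Delta$, and therefore $|\delta g_0|^2\lesssim\kappa\Delta$. Since $\delta w_0=\delta x_0+\lambda\delta g_0+\lambda\zeta_{-1}$, (1) yields $W_0\lesssim\kappa\Delta$.

**Total energy.** Strong concavity gives $\Phi-f\le\frac\kappa2|\nabla_yf|^2$, so $F_t\ge-4\kappa\mathcal E_t$. For a large constant $C_1$, the potential $V_t=F_t+C_1\kappa\mathcal E_t$ is thus nonnegative.

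Put $\gamma=\kappa\eta^2/\lambda$, and note that $\eta\le\gamma\le\mu$. By (3), (4) and $\kappa\eta\ll1$,
$$V_{t+1}-V_t\le-c\,\mathcal E_t+C\gamma\|\delta w_t\|^2 .$$
Add $C_2\gamma$ times (2), with $C_2$ large enough to cancel the last term. The added multiple of $\gamma\mathcal E_t$ is absorbed because $\gamma\le\mu$. Summing, and using $\gamma\nu^2=\mu\eta\epsilon^2$, we get
$$\sum_{t<T}\mathcal E_t\lesssim V_0+\mu W_0+T\eta\epsilon^2\lesssim\Delta.\tag{6}$$

**After the transient.** Since $L_t\gtrsim\eta W_t$, (2) and (6) give
$$W_{T/8}\lesssim e^{-c\eta T}\kappa\Delta+\Delta+T\nu^2\lesssim T\nu^2 .$$
Here we used $\eta T\ge(\log\kappa)/c_0$ and $\Delta\lesssim T\eta\epsilon^2\le T\nu^2$. Summing (2) from $T/8$ gives
$$\sum_{t=T/8}^{T-1}L_t\lesssim T\nu^2.\tag{7}$$
By (6), some $t_1\in[T/8,T/4]$ has $\mathcal E_{t_1}\lesssim\eta\epsilon^2\le T\eta^2\epsilon^2$. Summing (3) from $t_1$, and using (6), (7) and $\nu^2/\lambda\le\epsilon^2$, gives
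$$\sum_{t=T/4}^{T-1}\big(\lambda\|\mathrm d\hat g_t\|^2+\mu\|\hat h_t\|^2\big)\lesssim T\eta^2\epsilon^2.\tag{8}$$

**Conclusion.** Split each quantity into its reference part and its $\delta$ part. The bounds on $g_t$ and $H_t$ follow from (6) and (7). For the increments, (7), (8) and Cauchy–Schwarz give
$$\operatorname{Av}\big[\lambda\|g_{t+j}-g_t\|^2+\mu\|y_{t+j}-y_t\|^2\big]\lesssim\nu^2+K^2\eta^2\epsilon^2\lesssim\nu^2 .$$
Finally,
$$x_{t+j}-x_t=(w_{t+j}-w_t)-\lambda(G_{t+j-1}-G_{t-1}).$$
Its averaged squared norm is therefore $\lesssim j^2\eta^2\epsilon^2+\lambda^2(\Lambda+a^2)$. The last term is $\lesssim\mu^2\epsilon^2$, since $\lambda^2\Lambda\le\eta\Lambda=\mu^2\epsilon^2$. ∎

**Lemma A.4.** $\sum_{t=T/2}^{3T/4}\|e_t\|^2\lesssim T\epsilon^2$.

*Proof.* Define the weights
$$p_j=1\quad(0\le j<k),\qquad p_j=\omega:=\frac{k(k-1)}{K(K+1)}\quad(-K\le j<0),$$
and $p_j=0$ otherwise. They satisfy
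$$k\le\sum p_j\le2k,\qquad\sum jp_j=0,\qquad\sum j^2p_j\le2k^2K .$$
Put $X_t=\sum_jp_j(x_{t+j}-x_t)$.

**Step 1: a regret inequality.** Fix $t$, and let $v=y_t+\rho e_t$, where $\rho=c_2k\mu\le1$ and $c_2$ is a small constant. Strong concavity gives $f(x_t,v)-f_t\ge\rho\mu|e_t|^2/2$. For each $j$,
$$f(x_t,v)+\langle\nabla_xf(x_t,v),x_{t+j}-x_t\rangle-\tfrac12|x_{t+j}-x_t|^2\le f(x_{t+j},v)\le f_{t+j}+\langle h_{t+j},v-y_{t+j}\rangle .$$
Sum with weights $p_j$ and use $|\nabla_xf(x_t,v)-g_t|\le\rho|e_t|$. This gives
$$\begin{aligned}\tfrac12k\rho\mu|e_t|^2\le{}&\sum p_j(f_{t+j}-f_t)-\langle g_t,X_t\rangle+\rho|e_t||X_t|\\&+\tfrac12\sum p_j|x_{t+j}-x_t|^2+\sum p_j\langle h_{t+j},v-y_{t+j}\rangle .\end{aligned}$$

To bound the last sum, write $h_i=H_i-\xi_i$ and telescope the identity
$$\langle H_i,v-y_i\rangle=2|v-y_i|^2-2|v-y_{i+1}|^2+\tfrac18|H_i|^2$$
separately over $j\ge0$ and $j<0$. For $j\ge0$, the noise has zero expected contribution because $v$ is $\mathcal F_t$-measurable. For $j<0$, its unweighted contribution is
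$$-\mathbb E\Big\langle\sum_{j=-K}^{-1}\xi_{t+j},\ v-y_{t-K}\Big\rangle\le\tfrac12Ks^2+\tfrac12\|v-y_{t-K}\|^2 .$$
The terms involving $e_t$ on the right total at most $C\rho^2\|e_t\|^2$, which is absorbed on the left when $c_2$ is small. Thus
$$c\,k^2\mu^2\|e_t\|^2\le Z_t+Z_t'+CR_t,\tag{9}$$
where
$$Z_t=\mathbb E\sum p_j(f_{t+j}-f_t),\qquad Z'_t=-\mathbb E\langle g_t,X_t\rangle,$$
$$R_t=\|X_t\|^2+\sum p_j\|x_{t+j}-x_t\|^2+\omega\|y_t-y_{t-K}\|^2+\sum p_j\|H_{t+j}\|^2+ks^2 .$$

**Step 2: the remainder.** Let $\bar p_i=\sum_{j>i}p_j$ for $i\ge0$, and $\bar p_i=-\sum_{j\le i}p_j$ for $i<0$. For any sequence $u$,
$$\sum_jp_j(u_{t+j}-u_t)=\sum_i\bar p_i(u_{t+i+1}-u_{t+i}).\tag{10}$$
Moreover, $\sum\bar p_i=0$, $|\bar p_i|\le k$ and $\sum|\bar p_i|\le k^2$. Applying (10) to $w$ gives
$$X_t=-\eta\sum\bar p_iG_{t+i}-\lambda\sum p_j(G_{t+j-1}-G_{t-1})=:-\sum_{i=-K-1}^{k-1}b_iG_{t+i}.$$
These coefficients satisfy
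$$\sum b_i=0,\qquad\sum|b_i|\lesssim\eta k^2+\lambda k\lesssim1,\qquad a^2\sum b_i^2\lesssim(\eta^2k^3+\lambda^2k^2)a^2\lesssim\Lambda .$$
Hence $X_t=-\sum b_i(g_{t+i}-g_t)-\sum b_i\zeta_{t+i}$, and Lemma A.3 gives $\operatorname{Av}\|X_t\|^2\lesssim\Lambda$.

By the same lemma, the other terms of $R_t$ have total average at most a constant times
$$k^2K\eta^2\epsilon^2+k\mu^2\epsilon^2+\frac{k^2}{K^2}\kappa\nu^2+k\nu^2\lesssim\Lambda .$$
So $\operatorname{Av}R_t\lesssim\Lambda$.

**Step 3: the signed terms.** Let $m_t$ equal $1$ on $[T/2,3T/4]$, vanish outside $(3T/8,7T/8)$, and be linear in between. Then $|m_{t+1}-m_t|\le8/T$.

Since $\sum b_i=0$ and the noise is a martingale difference sequence,
$$Z_t'=\tfrac12\sum b_i\|g_{t+i}\|^2-\tfrac12\sum b_i\|g_{t+i}-g_t\|^2+\mathbb E\Big\langle g_t-g_{t-K-1},\sum_{i<0}b_i\zeta_{t+i}\Big\rangle .$$
The absolute values of the last two terms have average $\lesssim\Lambda$. For the first term,
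$$\sum_tm_t\sum_ib_i\|g_{t+i}\|^2=\sum_n\|g_n\|^2\sum_ib_i(m_{n-i}-m_n)\lesssim K\epsilon^2\le T\Lambda .$$
Therefore $\sum m_tZ'_t\lesssim T\Lambda$.

Next, (10) gives $Z_t=Y_{t+1}-Y_t$, where
$$Y_t=\mathbb E\sum\bar p_if_{t+i}=\mathbb E\sum\bar p_i(f_{t+i}-f_t).$$
Smoothness in $x$ and concavity in $y$ imply
$$|f_{t+i}-f_t|\le(|g_t|+|g_{t+i}|)|x_{t+i}-x_t|+(|h_t|+|h_{t+i}|)|y_{t+i}-y_t|+\tfrac12|x_{t+i}-x_t|^2 .$$
By Lemma A.3 and Cauchy–Schwarz, for $|i|\le K$,
$$\operatorname{Av}\mathbb E|f_{t+i}-f_t|\lesssim(K\eta+\mu)\epsilon^2+\sqrt\kappa\,\nu^2\lesssim\Lambda .$$
Summation by parts now gives $\sum m_tZ_t\lesssim\operatorname{Av}|Y_t|\lesssim k^2\Lambda\lesssim T\Lambda$.

Finally, multiply (9) by $m_t$ and sum. The right side is $\lesssim T\Lambda$, and $k^2\mu^2\asymp\Lambda/\epsilon^2$. This proves the lemma. ∎

*Proof of Theorem 4.1.* Combine $|\nabla\Phi(x_t)|^2\le2|g_t|^2+2|e_t|^2$ with Lemmas A.3 and A.4. The sample counts follow from the parameter choices. ∎

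### A.2 Proof of convergence of GDA

*Proof of Theorem 4.2.* All sums run over $0\le t<T$. By Lemma 3.2 and $\kappa\eta\le1/4$,
$$\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-\tfrac\eta2\|\nabla\Phi(x_t)\|^2-\tfrac\eta4\|g_t\|^2+\tfrac\eta2\|e_t\|^2+\kappa\eta^2a^2 .$$
Hence
$$\sum\|\nabla\Phi(x_t)\|^2+\tfrac12\sum\|g_t\|^2\le2\Delta/\eta+\sum\|e_t\|^2+2\kappa\eta a^2T.\tag{11}$$

Let $\tilde x_0=x_0$ and $\tilde x_{t+1}=\tilde x_t+\mu u_t$, where $u_t=x_t-\tilde x_t$. Then $u_{t+1}=(1-\mu)u_t-\eta G_t$, so
$$\|u_{t+1}\|^2\le(1-\mu)\|u_t\|^2+\kappa\eta^2\|g_t\|^2+\eta^2a^2 .$$
It follows that $\sum\|u_t\|^2\le\kappa^2\eta^2\sum\|g_t\|^2+\kappa\eta^2a^2T$.

Put $\tilde e_t=y^*(\tilde x_t)-y_t$. An exact ascent step on $f(\tilde x_t,\cdot)$ contracts $|\tilde e_t|$ by the factor $1-\tau\mu$. Replacing $\tilde x_t$ by $x_t$ in that step costs at most $\tau|u_t|$. The target moves by at most $|y^*(\tilde x_{t+1})-y^*(\tilde x_t)|\le|u_t|$. Since $\tilde x_{t+1}$ is $\mathcal F_t$-measurable,
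$$\|\tilde e_{t+1}\|^2\le(1-\tau\mu)\|\tilde e_t\|^2+C\kappa\|u_t\|^2+s^2 .$$
Using $|e_t|\le|\tilde e_t|+\kappa|u_t|$ and $|\tilde e_0|^2\le\kappa\Delta$, we obtain
$$\sum\|e_t\|^2\lesssim\kappa^2\Delta+\kappa^4\eta^2\sum\|g_t\|^2+(\kappa^3\eta^2a^2+\kappa s^2)T .$$
For $\eta=c/\kappa^2$ with $c$ small, (11) absorbs the gradient sum. Therefore
$$\mathbb E|\nabla\Phi(\bar x)|^2\lesssim\kappa^2\Delta/T+a^2/\kappa+\kappa s^2\lesssim\epsilon^2 .\qquad∎$$

## B Proof of Stepsize-Independent Lower Bounds

Fix a successful configuration. We first use exact-gradient instances to constrain its rates and horizon. We then use a noisy instance to constrain its batch sizes. Notation introduced in Appendix A is not used here.

### B.1 Constraints on the rates and the horizon

**Lemma B.1.** $\tau+\theta<16$.

*Proof.* Suppose $\tau+\theta\ge16$. Fix a smooth function $\beta:\mathbb R^2\to[0,1]$ with $\beta(0)=1$ and $\beta(y)=0$ for $|y|\ge1$. Let
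$$f(x,y)=-\tfrac18y_{(1)}^2-\tfrac14y_{(2)}^2+32\epsilon^2\sin\Big(\frac{x}{16\epsilon}\Big)\beta(y/r),\qquad r=C\epsilon .$$
For large $C$, this function is $1$-smooth and $\frac18$-strongly concave in $y$. Start at $x_0=0$ and $y_0=(6r,6r)$. We have $y^*(0)=0$, $\Phi'(0)=2\epsilon$ and $\Phi(0)-\Phi^*\le32\epsilon^2$, so the instance is admissible for small $c_0$.

While all queried points have $|y|\ge r$, the variable $x$ stays at $0$. The two dual coordinates then follow linear recursions with curvatures $\varsigma=\frac14$ and $\varsigma=\frac12$. We show that $|y|\ge r$ holds forever, which contradicts success.

For EG, and for $\theta=0$, the multipliers are $1-\varsigma\tau$ and $1-\varsigma\tau+\varsigma^2\tau^2$. Both have modulus at least $1$, so the claim holds.

Now let $\theta>0$. A coordinate divided by $6r$ satisfies
$$u_{t+1}=(1-\varsigma(\tau+\theta))u_t+\varsigma\theta u_{t-1},\qquad u_{-1}=u_0=1 .$$
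The characteristic roots are $z\in(0,1)$ and $-\varrho$, where $\varrho=\varsigma(\tau+\theta)-1+z\ge3$ and $z\varrho=\varsigma\theta$. The solution is
$$u_t=u_t^++(-1)^tu_t^-,\qquad u_t^+=\frac{(1+\varrho)z^{t+1}}{z+\varrho},\qquad u_t^-=\frac{(1-z)\varrho^{t+1}}{z+\varrho}.$$
The sequence $u_t^++u_t^-$ is convex in $t$ and equals $1$ at $t=0$. Its first increment is
$$\frac{(1-z)\,[\varrho(\varrho-1)-z(1+\varrho)]}{z+\varrho}\ge0.$$
Hence $u_t^++u_t^-\ge1$ for all $t\ge0$.

The root $z$ solves $1-z=\varsigma(\tau+\theta-\theta/z)$. So doubling $\varsigma$ decreases $z$ and at least doubles $\varrho=\varsigma\theta/z$. For $t\ge1$, it therefore at least doubles $u_t^-/u_t^+$.

For one of the two coordinates, this ratio thus lies outside $(1/\sqrt2,\sqrt2)$. That coordinate has $|u_t|\ge(\sqrt2-1)/(\sqrt2+1)>1/6$, as required. ∎

For $\gamma>0$, define a ramp by $\rho_\gamma(0)=0$ and
$$\rho_\gamma'(u)=\min\Big\{0,\ -\gamma+\tfrac14\Big(u-\frac\Delta{2\gamma}\Big)_+\Big\}.$$
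It is $\frac14$-smooth, has slope $-\gamma$ up to $u=\Delta/(2\gamma)$, and has infimum $-\Delta/2-2\gamma^2$. Put $\rho_0=0$.

**Lemma B.2.** *We have $\eta<16\mu\tau$ and*
$$T\gtrsim\frac\Delta{\epsilon^2}\max\Big\{\frac1\eta,\ \frac{\eta\kappa^3}{\tau^2}\Big\}.\tag{12}$$

*Proof.* Along a trajectory with constant gradient, the corrections vanish, and both OGDA+ and EG coincide with GDA.

First take $f=\rho_{2\epsilon}(u)-\mu y^2/2$, started at the origin. The primal gradient has magnitude $2\epsilon$ for all
$$t\le n_0:=\frac{\Delta}{8\eta\epsilon^2}.$$
Hence $T>n_0$, which is the first bound in (12).

Next take primal variables $(x,u)$, dual variables $(y,v)$, and
$$f=\tfrac12xy-\mu(y^2-yp+p^2)+\rho_\gamma(u),\qquad p=\beta u-v,$$
where $0<\beta^2\le\kappa/16$. This function is $\mu$-strongly concave in $(y,v)$. Its smoothness constant is at most $\frac34+3\mu(1+\beta^2)\le1$. Its primal function is
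$$\Phi(x,u)=\frac{x^2}{12\mu}+\rho_\gamma(u).$$
Start at $u=y=0$, $p=6\epsilon$ and $x=-h$, where $h=12\mu\epsilon$. The initial dual distance is $O(\epsilon)$, so the instance is admissible if $\gamma=O(\epsilon)$.

At any point with these values of $x,y,p$ and with $u$ on the linear part of the ramp,
$$\partial_xf=\partial_yf=0,\qquad\partial_vf=h,\qquad\partial_uf=-\beta h-\gamma,\qquad|\partial_x\Phi|=2\epsilon .$$
Choose $\gamma=h\big(\tau/(\beta\eta)-\beta\big)$. Then each step increases $v$ by $\tau h$ and $u$ by $\tau h/\beta$, and leaves $x,y,p$ unchanged. There are three cases.

- If $\tau/\eta\le\kappa/16$, take $\beta^2=\tau/\eta$. Then $\gamma=0$ and the motion continues forever, contradicting success. So $\eta<16\mu\tau$.
- If $\kappa/16<\tau/\eta\le\kappa^{3/2}$, take $\beta^2=\kappa/16$. Then $0<\gamma\le48\mu^{3/2}\epsilon\tau/\eta\le48\epsilon$. The motion continues for all $t\le\Delta\beta/(2\gamma\tau h)$, and this bound is $\gtrsim\eta\kappa^3\Delta/(\tau^2\epsilon^2)$.
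- If $\tau/\eta>\kappa^{3/2}$, the second term in (12) is smaller than the first. ∎

### B.2 Constraints on the batch sizes

Run the method on the scalar game $bxy-\mu y^2/2$, with $b=\frac12$, from the origin. Let $\psi_t$ be the response of $x_t$ to a unit error in $H_0$, and let $\chi_t$ be the response to a unit error in $G_0$. For EG, place the error in $H_{1/2}$ or $G_{1/2}$ instead. Put
$$\Psi_y=\sum_{t\le n_0}\psi_t^2,\qquad\Psi_x=\sum_{t\le n_0}\chi_t^2 .$$

**Lemma B.3.** $M_y\gtrsim\kappa^2\Psi_y\,\sigma^2/\epsilon^2$ *and* $M_x\gtrsim\kappa^2\Psi_x\,\sigma^2/\epsilon^2$.

*Proof.* Take $x,y\in\mathbb R^d$ with $d=32T$, and
$$f(u,x;y)=\rho_{2\epsilon}(u)+\tfrac12\langle x,y\rangle-\tfrac\mu2|y|^2,$$
started at the origin. Each sample adds independent $N(0,\sigma^2I/d)$ noise to the gradient in $x$ or in $y$. The gradient in $u$ is exact. Here $\Phi=\rho_{2\epsilon}(u)+\kappa|x|^2/8$.

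For $t\le n_0$, the ramp forces $|\nabla\Phi|\ge2\epsilon$. For $t>n_0$, linearity and time invariance show that the coordinates of $x_t$ are independent centered Gaussians. Their common variance is at least $V/d$, where $V=s^2\Psi_y+a^2\Psi_x$.

Chebyshev's inequality gives $\mathbb P(|x_t|^2<V/2)\le8/d$. So, with probability at least $3/4$, every $t\in(n_0,T]$ has $|\nabla\Phi|^2\ge\kappa^2V/32$. Success therefore requires $V\le32\epsilon^2/\kappa^2$. ∎

The next lemma requires no stability of the linear dynamics and no upper bound on $\lambda$.

**Lemma B.4.** *We have*
$$\Psi_y\gtrsim\frac\eta{\lambda+\mu},\qquad\Psi_x\gtrsim\max\{\mu\eta,\lambda^2\}.$$
*If $\lambda\ge\mu$, then also $\Psi_y\gtrsim\sqrt{\eta\tau}$.*

*Proof.* By Lemmas B.1 and B.2, we have $\tau,\theta\le16$ and $\eta\le16\mu\tau$. Put $\Gamma=(\lambda+\mu)\tau$.

**Step 1: generating functions.** Identify a sequence with its formal power series in $S$, and let $D=1-S$. Eliminating $y$ gives
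$$A\psi=-B_y,\qquad A\chi=-B_x$$
for the following polynomials.

For OGDA+, put $P_x=S(\eta+\lambda D)$ and $P_y=S(\tau+\theta D)$. The updates read $Dx=-P_x(by+\zeta)$ and $(D+\mu P_y)y=P_y(bx+\xi)$. Hence
$$A=D(D+\mu P_y)+b^2P_xP_y,\qquad B_y=bP_xP_y,\qquad B_x=P_x(D+\mu P_y).$$

For EG, the transition matrix is $I+M+M^2$, with $M=\begin{pmatrix}0&-b\eta\\ b\tau&-\mu\tau\end{pmatrix}$. Put $q=b^2\eta\tau$ and $m=\mu\tau$. Cramer's rule gives
$$A=D^2+\big(m(1-m)+2q\big)SD+q(1-m+q)S^2,$$
$$B_y=b\eta\tau(1-m)S^2,\qquad B_x=\eta SD+\eta\big(m(1-m)+q\big)S^2 .$$

In both cases $\eta\theta+\eta\tau\lesssim\Gamma$. Using $S^2=S-SD$, we can therefore write
$$A=D^2+\Omega^2S+A_1(S)D+A_2(S)D^2,\qquad B_y=S^2(\beta_0+\beta_1D+\beta_2D^2).\tag{13}$$
Here $A_1$ and $A_2$ have degree at most two, with coefficients $O(\Gamma)$ and $O(\Gamma/\tau)$ respectively. The remaining parameters satisfy
$$\Omega^2\asymp\beta_0\asymp\eta\tau,\qquad\lambda\tau\lesssim\beta_1\lesssim\Gamma,\qquad0\le\beta_2\lesssim\Gamma/\tau .$$
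Also $\eta\lesssim\Omega\lesssim\sqrt\mu\,\tau$, so $\Omega\le1$.

**Step 2: test sequences.** For a polynomial $F=\sum F_jS^j$, put $(F^*\varphi)_t=\sum_jF_j\varphi_{t+j}$. Suppose that $\varphi_t=0$ for $t\ge n$, where $n\le n_0$. Pairing $A\psi=-B_y$ with $\varphi$ gives
$$\sum_{0\le t<n}\psi_t(A^*\varphi)_t=-(B_y^*\varphi)_0 .$$
By Cauchy–Schwarz,
$$\Psi_y\ge\frac{|(B_y^*\varphi)_0|^2}{n\,\sup_{t\ge0}|(A^*\varphi)_t|^2}.\tag{14}$$
The same inequality holds for $\Psi_x$ and $B_x$. Every $n$ chosen below is $O(1/\eta)$, hence at most $n_0$ when $c_0$ is small.

For an integer $n\ge10$, let $\pi_t=(1-t/n)_+^2$. For $j=0,1,2$ we have $0\le(D^{*j}\pi)_t\lesssim n^{-j}$, with a matching lower bound when $t\le2$. Thus, if $n\gtrsim1/\tau$,
$$\sup|A^*\pi|\lesssim n^{-2}+\Omega^2+\Gamma/n,\qquad(B_y^*\pi)_0\gtrsim\Omega^2+\lambda\tau/n .\tag{15}$$
The polynomial $B_x$ is a nonnegative combination of the monomials $S^iD^j$ with $i,j\le2$. So also
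$$(B_x^*\pi)_0\gtrsim\eta/n+\mu(\Omega^2+\lambda\tau/n).\tag{16}$$

**Step 3: the dual response.** Let $c_1\le1/10$ be a small constant. Note that $\Omega^2/\Gamma\asymp\eta/(\lambda+\mu)$.

*Case 1: $\Gamma\le c_1\Omega$.* Define $\omega\in(0,\pi)$ by $2\cos\omega=2-\Omega^2$, so that $\omega\asymp\Omega$. Take $n=\lceil1/\Gamma\rceil$ and $\varphi_t=e^{i\omega t}\pi_t$. Then $|D^{*j}\varphi|\lesssim\Omega^j$ for $j\le2$, and
$$\big|((D^2+\Omega^2S)^*\varphi)_t\big|=\big|\cos\omega\,(D^{*2}\pi)_t-i\sin\omega\,(\pi_t-\pi_{t+2})\big|\lesssim\Gamma\Omega .$$
By (13) and $\Omega\lesssim\tau$, it follows that $\sup|A^*\varphi|\lesssim\Gamma\Omega$. For small $c_1$, we also have $|(B_y^*\varphi)_0|\ge c\Omega^2-C\Gamma\Omega\gtrsim\Omega^2$. Now (14) gives $\Psi_y\gtrsim\Omega^2/\Gamma\ge\Omega$.

*Case 2: $\Gamma>c_1\Omega$ and $\lambda\ge\mu$.* Take $n=\lceil10/\Omega\rceil$ and $\varphi=\pi$. Since $\Gamma\asymp\lambda\tau$, (15) gives $\sup|A^*\pi|\lesssim\Gamma\Omega\lesssim(B_y^*\pi)_0$. Hence $\Psi_y\gtrsim1/n\gtrsim\Omega\gtrsim\Omega^2/\Gamma$.

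*Case 3: $\Gamma>c_1\Omega$ and $\lambda<\mu$.* Take $\varphi=\pi$ and $n\ge10$ with $n\asymp\mu/\eta$. This is possible because $\mu/\eta\gtrsim1/\tau\gtrsim1$. Then $1/n\asymp\Omega^2/\Gamma\lesssim\Omega$, and (15) gives $\sup|A^*\pi|\lesssim\Omega^2\lesssim(B_y^*\pi)_0$. Hence $\Psi_y\gtrsim1/n\asymp\Omega^2/\Gamma$.

These cases prove both claims about $\Psi_y$.

**Step 4: the primal response.** For any $\lambda$, take $n\asymp\mu/\eta$ as in Case 3. Then $\mu\tau/n\asymp\Omega^2$ and $\eta/n\asymp\mu/n^2$. By (15) and (16), $(B_x^*\pi)_0\gtrsim\mu\sup|A^*\pi|$. Hence $\Psi_x\gtrsim\mu^2/n\asymp\mu\eta$.

Finally, $\chi_1=-(\eta+\lambda)$, so $\Psi_x\ge\lambda^2$. ∎

### B.3 Proof of Theorem 5.1

Put $\bar T=T\epsilon^2/\Delta$. Lemma B.3 gives
$$N_x\gtrsim\kappa^2\bar T\,\Psi_xQ,\qquad N_y\gtrsim\kappa^2\bar T\,\Psi_yQ .$$
Take weighted geometric means of the two bounds in (12), putting weight $0$, $\frac14$, $\frac12$ and $\frac16$ on the second. Together with $\tau\le16$, this gives
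$$\bar T\gtrsim\frac1\eta,\qquad\bar T\gtrsim\frac{\kappa^{3/4}}{\sqrt{\eta\tau}},\qquad\bar T\gtrsim\kappa^{3/2},\qquad\bar T^3\gtrsim\frac{\kappa^{3/2}}{\eta^2}.\tag{17}$$
Since $\Psi_x\gtrsim\mu\eta$, the first bound gives $N_x\gtrsim\kappa Q$.

If $\lambda<\mu$, then $\Psi_y\gtrsim\kappa\eta$, and the first bound gives $N_y\gtrsim\kappa^3Q$. All three parts of the theorem follow in this case.

If $\lambda\ge\mu$, Lemma B.4 gives
$$\Psi_y\gtrsim\sqrt{\eta\tau},\qquad\Psi_y\gtrsim\eta/\lambda=1/\alpha,\qquad\Psi_x\gtrsim\lambda^2 .$$
The second bound in (17) yields $N_y\gtrsim\kappa^{11/4}Q$. The third yields $N_y\gtrsim\kappa^{7/2}Q/\alpha$. The fourth yields
$$N_xN_y^2\gtrsim\kappa^6\,\bar T^3\,\lambda^2\,\frac{\eta^2}{\lambda^2}\,Q^3\gtrsim\kappa^{15/2}Q^3 .\qquad∎$$
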